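\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{A Note on Continuous John Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every compact set spanning $\R^d$ has a John simplex with positive dilation factor $d+2$. We prove that if the simplex must depend continuously on the set, the optimal factor is exactly $d^2$. It is still exactly $d^2$ when the input is a list of $n\ge d+2$ points, with precisely two exceptions: five points in $\R^3$ and nine points in $\R^7$. The optimal negative dilation factor also becomes quadratic. In contrast, along any single path of sets there is a continuous choice with factor $O(d\log d)$.
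\end{abstract}

\section{Introduction}
A John simplex of a compact set $X\subset\R^d$ is a simplex $T$ inscribed in $X$ such that a moderate dilate of $T$ covers $X$ after translation. Paes Leme and Schneider \cite{leme} use such simplices as bases for reconstructing linear functions. They obtain the dilation factors $-d$ and $d^2$ from a maximum volume simplex (MVS). Lu \cite{lu} shows that the same simplex has positive factor $d+2$, a bound that Lassak \cite{lassak} had proved for convex bodies. So in terms of dilation, a simplex is essentially as good as the John ellipsoid.

The John ellipsoid, however, also depends continuously on $X$. An MVS does not: an arbitrarily small change of the data can replace the basis by a very different one. We ask how much dilation it costs to remove these jumps.

We prove that it costs the entire improvement from $d^2$ to $d+2$. No continuous choice has positive factor below $d^2$, and $d^2$ is attained. Negative dilation can save at most a factor $\pi^2/4$. The $d^2$ lower bound holds already for inputs of $d+2$ points, the first case in which the input need not be a simplex itself, unless $d=3$ or $d=7$. In those two dimensions it fails for $d+2$ points and holds for $d+3$.

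We know of no earlier work on this question. The closest is by Meulemans, Verbeek and Wulms \cite{mvw}. They use a winding number argument to show that no continuous choice of a bounding box of a planar point set approximates the smallest area, although a bounded ratio is possible along a motion. The contraction in Section \ref{sec:lower} is a higher-dimensional counterpart of their argument. For approximation by simplices without continuity, see the survey \cite{survey}.

\section{Background}
Throughout, $d\ge2$, $B$ is the Euclidean unit ball, and $h_X(u)=\max_{x\in X}\langle x,u\rangle$. All input sets are compact and affinely span $\R^d$, and all simplices are nondegenerate. We use the inscribed version of John's theorem (\cite{john}, see also \cite[Section 2]{survey}).

\begin{thm}\label{john}
A convex body $K$ contains a unique ellipsoid $z+QB$ of maximal volume, where $Q$ is symmetric positive definite, and $K\subset z+dQB$. If this ellipsoid is $B$, there are unit vectors $u_j$ with $h_K(u_j)=1$ and weights $\mu_j>0$ such that $\sum\mu_ju_j=0$ and $\sum\mu_ju_ju_j^\top=I$.
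\end{thm}

Let $\lambda_+(X,T)$ and $\lambda_-(X,T)$ be the least $\lambda>0$ such that $X$ lies in a translate of $\lambda T$, respectively of $-\lambda T$.

\begin{defn}
A continuous rule assigns to every $X$ a simplex $T(X)\subset\conv X$, continuously in the Hausdorff metric. An $n$-point rule assigns to every affinely spanning list $X\in(\R^d)^n$ the list of vertices of a simplex $T(X)\subset\conv X$, continuously in the coordinates. The positive and negative factors of a rule are $\sup_X\lambda_\pm(X,T(X))$.
\end{defn}

For convex $X$ this is the usual requirement that the vertices lie in $X$. For finite $X$ the convex hull is needed. Otherwise a vertex could not pass from one point of $X$ to another, and we could make two chosen points collide.

Fix a regular simplex $\Delta$ whose vertices $v_0,\dots,v_d$ are unit vectors. Then
$$\sum_i v_i=0,\qquad \sum_i v_iv_i^\top=\frac{d+1}{d}I,\qquad \Delta=\Big\{x:\langle x,-v_i\rangle\le\frac1d\ \text{for all } i\Big\}.$$
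The following formula is a special case of one by Nevskii (see \cite{nevskii}).

\begin{lem}\label{formula}
We have $\lambda_+(X,\Delta)=\frac{d}{d+1}\sum_i h_X(-v_i)$. In particular, if $M$ is an invertible matrix and $M\Delta$ lies in a translate of $\lambda\Delta$ with $\lambda>0$, then $-\tr M\le\lambda$.
\end{lem}

\begin{proof}
The inclusion $X\subset\lambda\Delta+z$ means that $h_X(-v_i)\le\lambda/d-\langle z,v_i\rangle$ for all $i$. The vector $(\langle z,v_i\rangle)_i$ can be any vector with sum zero, which gives the formula. For the second claim use $h_{M\Delta}(-v_i)\ge-\langle Mv_i,v_i\rangle$.
\end{proof}

\begin{prop}\label{upper}
There is a continuous rule, and for every $n\ge d+1$ an $n$-point rule, with both factors at most $d^2$.
\end{prop}

\begin{proof}
Let $z+QB$ be the John ellipsoid of $K=\conv X$, and output the vertices $z+Qv_i$. Since $\Delta\subset B\subset\pm d\Delta$, both factors are at most $d^2$.

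If $K_j\to K$, every smaller concentric copy of the John ellipsoid of $K$ eventually lies in $K_j$. Hence every limit point of the John ellipsoids of the $K_j$ has maximal volume in $K$. By uniqueness, $z$ and $Q$ are continuous.
\end{proof}

This rule ignores everything about $X$ except its John ellipsoid, so one would expect to improve it.

\textbf{Question 1:}
Is there a continuous rule with factor $O(d)$, or at least with positive factor below $d^2$?

\textbf{Question 2:}
Does it help if the input has few points, or if it moves along a single path?

The next section answers Question 1 negatively, and the three sections after it answer Question 2.

\section{$d^2$ lower bound}\label{sec:lower}
The simplex $-\Delta/d$ is inscribed in $\Delta$ and needs positive dilation $d^2$ to cover it. We show that, on some rotated copy of $\Delta$, a continuous rule makes this choice up to a positive definite distortion. We first check that the distortion cannot help. Put
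$$\kappa_+=d^2,\qquad \kappa_-=\cot^2\frac{\pi}{2d+2}.$$
Since $\cot^2x\ge x^{-2}-1$, we have $\kappa_-\ge4d^2/\pi^2$.

\begin{lem}\label{bad}
There are $V_+,V_-\in O(d)$ with the following property. If $U\in O(d)$, $P$ is symmetric positive definite, and $T\subset U\Delta$ is a translate of $UV_\pm P\Delta$, then $\lambda_\pm(U\Delta,T)\ge\kappa_\pm$.
\end{lem}

\begin{proof}
We may assume $U=I$. For symmetric positive definite $S$, the Cauchy--Schwarz inequality in an eigenbasis of $P$ gives
\begin{equation}\label{cs}
\tr(SP)\,\tr(SP^{-1})\ge(\tr S)^2.
\end{equation}

Take $V_+=-I$ and let $\lambda=\lambda_+(\Delta,T)$. Up to translations, $-P\Delta\subset\Delta$ and $-P^{-1}\Delta\subset\lambda\Delta$. Lemma \ref{formula} gives $\tr P\le1$ and $\tr P^{-1}\le\lambda$. So $\lambda\ge d^2$ by \eqref{cs} with $S=I$.

For negative dilation, let $\Pi$ be the isometry that permutes $v_0,\dots,v_d$ cyclically. Its eigenvalues are $e^{2\pi\mathrm{i}k/(d+1)}$ for $1\le k\le d$. So $-1$ is not an eigenvalue of $-\Pi$, and the principal square root $Z$ of $-\Pi$ is a real orthogonal matrix. Its symmetric part $S=(Z+Z^\top)/2$ has eigenvalues $\sin\frac{\pi k}{d+1}>0$, whose sum is $\cot\frac{\pi}{2d+2}$.

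Take $V_-=-Z$ and let $\lambda=\lambda_-(\Delta,T)$. Up to translations, $-ZP\Delta\subset\Delta$ and $-Z^2\Delta=\Delta\subset\lambda ZP\Delta$. The second inclusion says that $-P^{-1}Z\Delta\subset\lambda\Delta$. Lemma \ref{formula} gives $\tr(SP)\le1$ and $\tr(SP^{-1})\le\lambda$, so $\lambda\ge\kappa_-$ by \eqref{cs}.
\end{proof}

A simplex with ordered vertices is the image of $(v_0,\dots,v_d)$ under a unique affine map. Write the linear part of this map in polar form $OP$, and call $O\in O(d)$ the \emph{frame} of the simplex. The frame is a continuous function of the vertices, and exchanging two vertices changes the sign of its determinant. By Lemma \ref{bad}, we only need an input $U\Delta$ whose output has frame $UV_\pm$.

\begin{thm}\label{main}
The least positive factor of a continuous rule is exactly $d^2$. Every continuous rule has negative factor at least $\kappa_-\ge4d^2/\pi^2$. The same holds for rules defined only on convex bodies.
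\end{thm}

\begin{proof}
The upper bound is Proposition \ref{upper}. Fix a rule, let $V$ be $V_+$ or $V_-$, and consider the convex bodies
$$K(U,s)=(1-s)B+sU\Delta,\qquad U\in SO(d),\quad s\in[0,1].$$
Order the vertices of $T(B)$ so that its frame has determinant $\det V$. Forgetting the order of the vertices is a covering map onto the space of simplices. By homotopy lifting, our order extends continuously to all $T(K(U,s))$. Let $O(U,s)$ be the resulting frames.

The map $U\mapsto O(U,1)V^{-1}$ takes $SO(d)$ to itself, and it is homotopic to the constant map $U\mapsto O(U,0)V^{-1}$. Its Lefschetz number is therefore $1$, so it has a fixed point $U$. Then $T(U\Delta)$ has frame $UV$, and Lemma \ref{bad} applies.
\end{proof}

In particular, the classical bound $d^2$ on the Banach--Mazur distance between two convex bodies, obtained by aligning their John ellipsoids, cannot be improved by any affine map that depends continuously on the bodies.

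\section{$d+2$ points suffice when $d\ne3,7$}
With $d+1$ points, the rule that returns its input has positive factor $1$. We now add one point. The ball is no longer available for contracting the family $U\Delta$. Instead we rotate a simplex in $\R^{d+1}$ and project its vertices to $\R^d$, which turns a rule into a map $SO(d+1)\to SO(d)$. So we need the following fixed point theorem, where $SO(N-1)\subset SO(N)$ is the standard subgroup.

\begin{thm}\label{fixed}
Let $N\ge3$ and $N\ne4,8$. Every continuous map $g:SO(N)\to SO(N)$ with image in $SO(N-1)$ has a fixed point.
\end{thm}

We recall the classical facts used in the proof. Cohomology has coefficients in $\Z/2$ unless stated otherwise. Let $\sigma_i\in H^i(SO(N))$, $i\ge1$, be the cohomology suspension of the Stiefel--Whitney class $w_{i+1}$. Thus the bundle over $\Sigma Y$ with clutching map $f:Y\to SO(N)$ has $w_{i+1}=\Sigma f^*\sigma_i$. The $\sigma_i$ are compatible with restriction to smaller $N$, and have the following properties \cite{borel,mt}.

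\begin{enumerate}
\item[(a)] $\sigma_i=0$ for $i\ge N$, and the products of distinct classes among $\sigma_1,\dots,\sigma_{N-1}$ form a basis of $H^*(SO(N))$.
\item[(b)] $Sq^k\sigma_i=\binom ik\sigma_{i+k}$, and in particular $\sigma_i^2=\sigma_{2i}$. The $\sigma_j$ with $j<N$ odd form a basis of the positive-degree classes modulo decomposables.
\item[(c)] The $\sigma_i$ are primitive: $(f_1f_2)^*\sigma_i=f_1^*\sigma_i+f_2^*\sigma_i$ for a pointwise product of maps.
\item[(d)] The reflection map $r:\R P^{N-1}\to SO(N)$ has $r^*\sigma_i=\theta^i$, where $\theta$ generates $H^1(\R P^{N-1})$. For $N=2m+2$, the complex reflection map $\rho:\Sigma\C P^m\to SU(m+1)\subset SO(N)$ has $\rho^*\sigma_{2i+1}\ne0$ for $1\le i\le m$.
\end{enumerate}

When $N$ is a power of two we also combine Wu's formula with Bott periodicity, as in Milnor's proof that only $S^1,S^3,S^7$ are parallelizable \cite{milnor}. Wu's formula \cite{thomas} says that the Pontryagin classes $p_l(\xi)=(-1)^lc_{2l}(\xi\otimes\C)$ of an oriented real bundle satisfy
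$$p_l\equiv\mathfrak P(w_{2l})+2\sum_{j=0}^{l-1}w_{2j}w_{4l-2j}\pmod 4.$$
Here the Pontryagin square $\mathfrak P$ takes the reduction of an integral class $y$ to $y^2$ mod $4$. Products vanish in a suspension. So over a suspension, if $w_{2l}$ is the reduction of an integral class, then
\begin{equation}\label{wu}
p_l\equiv2w_{4l}\pmod4.
\end{equation}
From complex $K$-theory \cite{husemoller} we use two facts. First, the class $c_q$ of any complex bundle over $S^{2q}$ is divisible by $(q-1)!$. Second, $\tilde K(\Sigma^2\C P^m)$ is spanned by the products of the Bott class with $\eta^k-1$, $1\le k\le m$, where $\eta$ is the Hopf line bundle.

\begin{lem}\label{binom}
Let $a_1,\dots,a_m\in\Z/2$ satisfy $a_i=a_{i+k}$ whenever $i+k\le m$ and $\binom ik$ is odd. Then $a_1=\dots=a_{m-1}$. If $m+1$ is not a power of two, then $a_1=\dots=a_m$.
\end{lem}

\begin{proof}
Let $2\le j\le m$. If $j+1$ is not a power of two, write $j+1=kq$ with $k$ a power of two and $q\ge3$ odd. Then $j-k=k(q-2)+(k-1)$, so $\binom{j-k}{k}$ is odd by Lucas' theorem, and $a_j=a_{j-k}$. If $j+1$ is a power of two and $j<m$, then $a_j=a_{j+1}=a_{(j+1)/2}$. In both cases $a_j$ equals an earlier term.
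\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Put $\tau_i=g^*\sigma_i$. By (a) and (b),
\begin{equation}\label{tau}
\tau_i=0\ \text{ for } i\ge N-1,\qquad Sq^k\tau_i=\binom ik\tau_{i+k}.
\end{equation}
Let $h(W)=g(W)^{-1}W$. By (c), $h^*\sigma_i=\sigma_i+\tau_i$. We will show that $\tau_j$ is decomposable for every odd $j<N$. Then $h^*$ is the identity modulo decomposables, so it is surjective and hence bijective. Thus $h$ has odd degree and takes the value $I$, which gives a fixed point of $g$.

\textbf{Step 1: $r^*\tau_i=0$ for all $i$.}

Write $r^*\tau_i=b_i\theta^i$ for $1\le i\le N-1$. By \eqref{tau}, this sequence satisfies the hypothesis of Lemma \ref{binom}, and $b_{N-1}=0$. So all $b_i$ vanish, unless $N$ is a power of two and $b_1=\dots=b_{N-2}=1$.

Suppose the latter holds, so that $N\ge16$. The bundle $\xi$ over $\Sigma\R P^{N-1}$ with clutching map $h\circ r$ has $w_i=0$ for $0<i<N$, and $w_N\ne0$. By \eqref{wu}, $p_{N/4}(\xi)$ is twice an odd number in $H^N(\Sigma\R P^{N-1};\Z)=\Z$. On the other hand $\tilde K(\Sigma\R P^{N-2})=0$, since the reduced integral cohomology of this space lies in odd degrees. So $\xi\otimes\C$ is stably pulled back from the quotient $\Sigma\R P^{N-1}/\Sigma\R P^{N-2}=S^N$. Hence $p_{N/4}(\xi)$ is divisible by $(N/2-1)!$, and so by $4$. This is a contradiction.

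In particular $\tau_1=b_1\sigma_1=0$, which settles $N=3$.

\textbf{Step 2: the remaining odd classes.}

Let $N\ge5$ and $m=\lfloor N/2\rfloor-1$. For $1\le i\le m$ write $\tau_{2i+1}\equiv a_i\sigma_{2i+1}$ modulo decomposables. Steenrod squares preserve decomposables, and $\binom{2i+1}{2k}\equiv\binom ik$ mod $2$. So $a_1,\dots,a_m$ satisfies the hypothesis of Lemma \ref{binom}. We show that all $a_i$ vanish in four cases.

\textbf{Case 1: $N$ is even and not a power of two.}

Here $a_m=0$ because $\tau_{N-1}=0$, and $m+1=N/2$ is not a power of two. Lemma \ref{binom} applies.

\textbf{Case 2: $N\equiv3\pmod4$.}

The number $j=m+1=(N-1)/2$ is odd and at least $3$, so all $a_i$ are equal. By (a) and (b), squaring takes distinct basis monomials of degree $j$ to distinct basis monomials of degree $N-1$, so it is injective on $H^j$. Since $\tau_j^2=\tau_{N-1}=0$, we get $\tau_j=0$ and $a_{m/2}=0$.

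\textbf{Case 3: $N\equiv1\pmod4$.}

Put $a_{m+1}=0$. Since $m+2$ is odd and at least $3$, it suffices to check the hypothesis of Lemma \ref{binom} for the longer sequence. Let $i+k=m+1$ with $k\ge1$ and $\binom ik$ odd, so that $2i+1+2k=N$. Let $y\in H^{2i+1}(SO(N+1))$ be the sum of the same basis monomials as $\tau_{2i+1}$.

The class $Sq^{2k}y$ restricts to $\tau_N=0$ on $SO(N)$, so by (a) it is $0$ or $\sigma_N$. By Step 1 and (d), $y$ pulls back to zero on $\R P^N$, while $\sigma_N$ does not. Hence $Sq^{2k}y=0$. Modulo decomposables this class is $a_i\sigma_N$, and $N$ is odd. So $a_i=0=a_{m+1}$.

\textbf{Case 4: $N\ge16$ is a power of two.}

Now $m\ge7$ is odd, $a_1=\dots=a_{m-1}$ and $a_m=0$. It suffices to show that $a_3=a_m$. Let $\xi$ be the bundle over $\Sigma^2\C P^m$ with clutching map $g\circ\rho$. The class $\varepsilon_i=\Sigma^2c_1(\eta)^i$ generates the integral cohomology in degree $2i+2$. Since $\rho^*$ kills decomposables, (d) gives $w_{2i+2}(\xi)=a_i\varepsilon_i$ mod $2$.

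The reduced class of $\xi\otimes\C$ is the Bott class times $\sum_kn_k(\eta^k-1)$ for some integers $n_k$. Its Chern character in degree $2i+2$ is $\frac1{i!}\sum_kn_kk^i\varepsilon_i$. As products vanish, this also equals $\pm c_{i+1}(\xi\otimes\C)/i!$. So for odd $i\le m$, \eqref{wu} gives
$$2a_i\equiv\sum_kn_kk^i\pmod4.$$
Finally $k^m\equiv k^3\pmod4$ for every integer $k$, so $a_3=a_m$.
\end{proof}

\begin{thm}\label{points}
Let $n\ge d+2$ and $(d,n)\ne(3,5),(7,9)$. The least positive factor of an $n$-point rule is exactly $d^2$, and every $n$-point rule has negative factor at least $\kappa_-$.
\end{thm}

\begin{proof}
Let $N=d+2$ if $d\in\{3,7\}$, and $N=d+1$ otherwise. Then $N\ne4,8$ and $N+1\le n$. Let $J:\R^N\to\R^d$ be the coordinate projection. For $W\in SO(N)$ consider the list
$$X(W)=(JWv_0,\dots,JWv_d,\ JWe_{d+1},\dots,JWe_N,\ 0,\dots,0)$$
of length $n$. It affinely spans $\R^d$, because $v_0,\dots,v_d,e_{d+1},\dots,e_N$ affinely span $\R^N$. For $U\in SO(d)\subset SO(N)$, the convex hull of $X(U)$ is $U\Delta$.

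Fix a rule, let $V$ be $V_+$ or $V_-$, and let $O(W)$ be the frame of $T(X(W))$. After exchanging the first two output vertices if necessary, $\det O(W)=\det V$ for all $W$. By Theorem \ref{fixed}, the map $W\mapsto O(W)V^{-1}\in SO(d)$ has a fixed point $U$, which lies in $SO(d)$. Lemma \ref{bad} gives the lower bounds, and Proposition \ref{upper} gives the upper bound.
\end{proof}

\section{Upper bound $<d^2$ when $d=3,7$}
The two exceptions in Theorem \ref{points} are necessary. Up to affine maps, $d+2$ points are described by their affine dependence, which is a point of the sphere $S^d$. When this sphere is parallelizable, we can build a rule from the dependence alone and steer it away from the equality case in Proposition \ref{upper}. We first identify that case.

\begin{lem}\label{equality}
Let $K$ have John ellipsoid $B$, and let $O\in O(d)$. Then $\lambda_+(K,O\Delta)<d^2$ unless $K=-dO\Delta$.
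\end{lem}

\begin{proof}
We may assume $O=I$. Suppose that $\lambda_+(K,\Delta)\ge d^2$. Since $K\subset dB$, Lemma \ref{formula} forces $-dv_i\in K$ for all $i$. Fix $i$ and put $t_j=\langle-dv_i,u_j\rangle\in[-d,1]$, in the notation of Theorem \ref{john}. Then $\sum\mu_j=d$, $\sum\mu_jt_j=0$ and $\sum\mu_jt_j^2=d^2$, so
$$\sum_j\mu_j(1-t_j)(d+t_j)=0.$$
Each $t_j$ is therefore $1$ or $-d$, and they are not all $1$. Hence some $u_j$ equals $v_i$, and $h_K(v_i)=1$. As this holds for all $i$, we have $K\subset-d\Delta$ as well as $-d\Delta\subset K$.
\end{proof}

\begin{thm}
For $d=3$ and $d=7$ there is a $(d+2)$-point rule with positive factor strictly less than $d^2$.
\end{thm}

\begin{proof}
Let $S=\{c\in\R^{d+2}:\sum c_j=0,\ |c|=1\}$. Quaternion or octonion multiplication gives a continuous orthonormal frame on this $d$-sphere, which identifies each tangent space with $\R^d$. Project the standard basis of $\R^{d+2}$ to the tangent space at $c$, and apply $x\mapsto Q^{-1}(x-z)$, where $z+QB$ is the John ellipsoid of the convex hull. We obtain points $q_1(c),\dots,q_{d+2}(c)\in\R^d$ that depend continuously on $c$. Their affine dependences are the multiples of $c$, and their convex hull $K_c$ has John ellipsoid $B$.

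For an input $(x_1,\dots,x_{d+2})$, let $c\in S$ be the normalized vector of signed maximal minors of the matrix with columns $(1,x_j)$. There is a unique affine isomorphism $L$ with $Lq_j(c)=x_j$ for all $j$, and both $c$ and $L$ are continuous in the input. So it suffices to find a continuous map $O:S\to SO(d)$ with
\begin{equation}\label{avoid}
K_c\ne-dO(c)\Delta\qquad\text{for all }c\in S.
\end{equation}
Indeed, the rule that outputs the vertices $L(O(c)v_i)$ then has positive factor at most $\max_c\lambda_+(K_c,O(c)\Delta)$. This is less than $d^2$ by Lemma \ref{equality} and compactness.

Condition \eqref{avoid} only matters where $K_c$ is a simplex, that is, where some $q_i(c)$ lies in the convex hull of the others. This happens exactly on the spherical simplices
$$R_i^\pm=\{c\in S:\pm c_j\le0\text{ for all }j\ne i\}.$$
Two of these regions are disjoint or meet in a single common vertex. On each region $R$, the body $K_c$ is a regular simplex circumscribed about $B$ whose vertices have fixed indices. So $K_c=-dG_R(c)\Delta$ for a continuous map $G_R:R\to SO(d)$. There \eqref{avoid} says that $G_R(c)^{-1}O(c)\notin\Gamma$, where $\Gamma$ is the finite group of rotations preserving $\Delta$.

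Choose a constant $O_0\in SO(d)$ that satisfies \eqref{avoid} at the finitely many vertices of the regions. Each $R$ deformation retracts onto a tree containing its vertices. Since $\dim SO(d)\ge3$, a map from this tree to $SO(d)$ can be moved off $\Gamma$ while keeping those vertices fixed. Hence $G_R^{-1}O_0$ is homotopic, relative to the vertices of $R$, to a map $\psi_R:R\to SO(d)\setminus\Gamma$.

The maps $G_R\psi_R$ fit together to give a map on the union of the regions. It satisfies \eqref{avoid} and is homotopic to the constant $O_0$. By the homotopy extension theorem, it extends to all of $S$.
\end{proof}

\section{$O(d\log d)$ upper bound along a path}
Our lower bounds use families with about $d^2/2$ parameters. With one parameter, continuity costs at most a logarithmic factor. We use random rotations in isotropic position, as in the estimate of Bizeul and Klartag \cite{bk} for the Banach--Mazur distance, and show that good rotations can be joined to each other.

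A convex body $K$ is isotropic if its uniform measure has mean $0$ and covariance $I$. Such a body satisfies $B\subset K\subset(d+1)B$ \cite{kls}. For its gauge $\|\cdot\|_K$ and a uniformly random unit vector $u$,
\begin{equation}\label{mm}
\mathbb E\|u\|_K\le C\sqrt{\frac{\log d}{d}},\qquad \mathbb E\,h_K(u)\le C\sqrt{d\log d},
\end{equation}
with an absolute constant $C$. These are Theorems 1.4 and 1.1 of Bizeul's preprint \cite{bizeul}, the first being based on \cite{bk}. They are used only in this section.

\begin{thm}
For every continuous path of sets $X_t$, $t\in[0,1]$, there is a continuous path of simplices $T_t\subset\conv X_t$ with $\lambda_\pm(X_t,T_t)\le C'd\log d$ for all $t$, where $C'$ is an absolute constant.
\end{thm}

\begin{proof}
The mean and covariance of a convex body are continuous, so we may assume that each $K_t=\conv X_t$ is isotropic. The function
$$\varphi_t(u)=\|u\|_{K_t}+\frac{h_{K_t}(u)+h_{K_t}(-u)}{d+1}$$
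is $3$-Lipschitz. By \eqref{mm} and concentration of measure on the sphere, there is $\delta=O(\sqrt{\log d/d})$, with $\delta\ge3\pi/d$, such that $\Pr(\varphi_t(u)>\delta)\le\frac1{8(d+1)^2}$ for every $t$. Put $f_t(U)=\max_i\varphi_t(Uv_i)$. Choose $0=t_0<\dots<t_q=1$ so that $|f_t-f_{t_k}|\le\delta$ on $SO(d)$ whenever $t\in[t_{k-1},t_k]$.

Join $U,U'\in SO(d)$ by the path $\gamma(s)=U\exp(sA)$, $s\in[0,1]$. Here $A$ is a skew-symmetric logarithm of $U^{-1}U'$ with operator norm at most $\pi$, chosen as a measurable function of $U^{-1}U'$. Call the pair $(U,U')$ \emph{$k$-good} if $f_{t_k}(\gamma(j/d))\le\delta$ for $j=0,\dots,d$. In that case $f_t(\gamma(s))\le3\delta$ for all $s\in[0,1]$ and $t\in[t_{k-1},t_k]$.

If $U,U'$ are independent and Haar distributed, each $\gamma(s)$ is Haar distributed, so the pair is $k$-good with probability at least $7/8$. Let $G_k$ be the set of $U$ whose $k$-good partners $U'$ have measure more than $1/2$. By Markov's inequality, $G_k$ has measure at least $3/4$. Put $G_{q+1}=SO(d)$. Starting from $U_0\in G_1$, we can therefore choose $U_k\in G_{k+1}$ successively so that each $(U_{k-1},U_k)$ is $k$-good.

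Concatenating the paths gives a continuous $U(t)$ with $f_t(U(t))\le3\delta$. Then $T_t=U(t)\Delta/(3\delta)$ lies in $K_t$, and Lemma \ref{formula} gives
$$\lambda_\pm(K_t,T_t)\le9\delta^2d(d+1)=O(d\log d).\qedhere$$
\end{proof}

\section{Conclusion}
A continuously chosen John simplex has optimal positive dilation factor exactly $d^2$. This remains true for lists of $n\ge d+2$ points, except for five points in $\R^3$ and nine points in $\R^7$, where the factor is strictly smaller. We have not determined its value in these two cases. For negative dilation, we have located the optimal factor of a continuous rule only between $\cot^2\frac{\pi}{2d+2}$ and $d^2$. We also leave open whether the logarithm is needed along a path.

\begin{thebibliography}{99}

\bibitem{bizeul} P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

\bibitem{bk} P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

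\bibitem{borel} A. Borel. Sur l'homologie et la cohomologie des groupes de Lie compacts connexes. \emph{Amer. J. Math.}, 76:273--342, 1954.

\bibitem{husemoller} D. Husemoller. \emph{Fibre Bundles}. Third edition, Springer, 1994.

\bibitem{john} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Courant Anniversary Volume}, pages 187--204. Interscience, 1948.

\bibitem{kls} R. Kannan, L. Lov\'asz, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 13:541--559, 1995.

\bibitem{lassak} M. Lassak. Approximation of convex bodies by inscribed simplices of maximum volume. \emph{Beitr. Algebra Geom.}, 52:389--394, 2011.

\bibitem{survey} M. Lassak and S. J. Szarek. Banach--Mazur distance and related methods of comparing convex bodies. arXiv:2611.21947, 2026.

\bibitem{lu} Z. Lu. A note on John simplex with positive dilation. arXiv:2012.03427, 2020.

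\bibitem{mvw} W. Meulemans, K. Verbeek, and J. Wulms. Stability analysis of kinetic orientation-based shape descriptors. arXiv:1903.11445, 2019.

\bibitem{milnor} J. Milnor. Some consequences of a theorem of Bott. \emph{Ann. of Math.}, 68:444--449, 1958.

\bibitem{mt} M. Mimura and H. Toda. \emph{Topology of Lie Groups, I and II}. American Mathematical Society, 1991.

\bibitem{nevskii} M. Nevskii. On some problems related to a simplex and a ball. arXiv:1905.01937, 2019.

\bibitem{leme} R. Paes Leme and J. Schneider. Costly zero order oracles. In \emph{Conference on Learning Theory}, pages 3120--3132. PMLR, 2020.

\bibitem{thomas} E. Thomas. On the cohomology of the real Grassmann complexes and the characteristic classes of $n$-plane bundles. \emph{Trans. Amer. Math. Soc.}, 96:67--89, 1960.

\end{thebibliography}

\end{document}
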